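\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\col}{\mathrm{col}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\oh}{\mathrm{oh}}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\alg}{alg}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Band operators and nuclearity]{Band operators generate nuclear C$^*$-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A band operator on $l^2(\mathbb N)$ or $l^2(\mathbb Z)$ is known to generate an exact C$^*$-algebra. We prove that it generates a nuclear one. So does any set of band operators on a graph whose growth is subexponential, uniformly in the base point. On graphs of uniformly polynomial growth it is enough that the distance to the operators of bandwidth $r$ decays like some negative power of $r$. On such graphs an operator with decay $o(1/\log r)$ still has only amenable traces, which gives a Szeg\H{o}-type theorem. This last rate is best possible: there is a quasidiagonal operator on $l^2(\mathbb N)$ with decay $O(1/\log r)$ whose C$^*$-algebra has a non-amenable trace, and hence is not nuclear.
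\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Our starting point is Section 6 of Brown's study of the finite section method \cite{brown:FS}. It is noted there that band operators, and also their norm limits, generate exact C$^*$-algebras. This is what brings the solution of Herrero's approximation problem to bear on quasidiagonal band operators. We ask whether these algebras are nuclear. In the language of finite sections, exactness of $C^*(T)$ says that its elements can be recovered in norm from their finite sections by unital completely positive (u.c.p.) maps. Nuclearity says that this can be done without leaving $C^*(T)$.

For norm limits of band operators the answer is no. The CAR algebra acts by such operators, and Blackadar showed that every C$^*$-algebra which is not of type I has a non-nuclear subalgebra \cite{blackadar}. For the band operators themselves we show that the answer is yes, with no assumption on the coefficients. Write $\Delta_r(T)$ for the distance from $T$ to the operators of bandwidth at most $r$. Growth conditions on graphs are always meant uniformly in the base point.

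\begin{thm*}
Let $X$ be a graph and let $\cS$ be a set of bounded operators on $l^2(X)$.
\begin{enumerate}
\item If $X$ has subexponential growth and $\cS$ consists of band operators, then $C^*(\cS)$ is nuclear.
\item If $X$ has polynomial growth and each $T\in\cS$ satisfies $\Delta_r(T)=O(r^{-\alpha})$ for some $\alpha>0$, then $C^*(\cS)$ is nuclear.
\item If $X$ has polynomial growth, $\cS$ is countable and each $T\in\cS$ satisfies $\Delta_r(T)=o(1/\log r)$, then every tracial state on $C^*(\cS)$ is amenable and generates a hyperfinite von Neumann algebra.
\item There is a quasidiagonal operator $T$ on $l^2(\mathbb N)$ with $\Delta_r(T)=O(1/\log r)$ for which the conclusions of (1)--(3) all fail.
\end{enumerate}
\end{thm*}

Two earlier results are close to (1). First, the closure of \emph{all} band operators on a graph of subexponential growth is nuclear \cite{tu}, \cite{STY}. This gives exactness of its subalgebras, but by Blackadar's theorem it cannot by itself give more. Second, Kirchberg and Vaillant proved that a C$^*$-algebra is nuclear if the span of the words of length at most $r$ in its generators has subexponential dimension growth \cite{KV}. Their hypothesis fails for very simple band operators, such as the bilateral shift together with a diagonal projection whose diagonal contains every finite string of zeros and ones. Free groups even act faithfully on $\mathbb Z$ by permutations of finite bandwidth \cite{vandouwen}. In our theorem only the growth of the underlying space matters.

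Several ideas are borrowed. Removing a subexponential factor by taking high powers goes back to Hulanicki \cite{hulanicki}, and it is the mechanism of \cite{KV}. We apply it to the tensors $\sum a_i\otimes\overline{a_i}$, which suffice to detect the weak expectation property by a theorem of Haagerup. The proof of (3) is an operator version of the entropy method for random walks \cite{avez}, \cite{kaimanovich-vershik}. The example in (4) is a quantitative relative of the subquotient constructions in \cite{blackadar} and \cite{kirchberg}.

Section 2 collects definitions and the theorems we quote. Section 3 contains the main estimate, which compares three norms on tuples of operators. In Section 4 we deduce (1) and (2) and say what they mean for finite sections. Section 5 proves (3) and derives a Szeg\H{o}-type theorem for non-normal operators. Section 6 proves (4) and shows that the growth assumption cannot be dropped. Section 7 treats two special cases, permutation representations and pseudodifferential operators.

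%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation, definitions and known results}

Throughout, $X$ is a graph with path metric $d$, equal to $\infty$ between different components. We put $H=l^2(X)$, with canonical basis $\{\delta_x\}$. For $F\subset X$ the projection onto $l^2(F)$ is $1_F$. For $\cS\subset B(H)$ we let $\alg(\cS)$ be the unital $*$-algebra generated by $\cS$, and $C^*(\cS)$ its norm closure. A \emph{filtration} is an increasing sequence of finite rank projections converging strongly to the identity. An operator $T$ is \emph{quasidiagonal} if $\|[P_n,T]\|\to0$ for some filtration.

\begin{center}
{\em Growth and bandwidth.}
\end{center}

\begin{defn} Let $B(x,r)$ be the closed ball and $\beta(r)=\sup_x|B(x,r)|$.
\begin{enumerate}
\item $X$ has \emph{subexponential growth} if $\beta(r)^{1/r}\to1$. It has \emph{polynomial growth} if $\beta(r)\le C(1+r)^D$ for some $C$ and some integer $D\geq 0$.
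\item $T\in B(H)$ has \emph{bandwidth at most $r$} if $\langle T\delta_x,\delta_y\rangle=0$ whenever $d(x,y)>r$. If this holds for some finite $r$, then $T$ is a \emph{band operator}.
\item $\Delta_r(T)$ is the norm distance from $T$ to the operators of bandwidth at most $r$.
\end{enumerate}
\end{defn}

The graphs $\mathbb N$, $\mathbb Z$ and $\mathbb Z^d\times\{1,\dots,m\}$ have polynomial growth, so matrix valued coefficients are allowed. The Schur test gives
\begin{equation}\label{eq:schur}
\|T\|\le\beta(r)\sup_{x,y}|\langle T\delta_x,\delta_y\rangle|\qquad\text{if $T$ has bandwidth at most $r$.}
\end{equation}
The distance $\Delta_r(T)$ is attained, by weak compactness. After rescaling, we see that a contraction $T$ lies within $2\Delta_r(T)$ of a contraction of bandwidth at most $r$. We also have
$$\Delta_{2r}(ST)\le\Delta_r(S)\|T\|+(\|S\|+\Delta_r(S))\Delta_r(T).$$
Hence the operators with $\Delta_r=O(r^{-\alpha})$, for a fixed $\alpha$, form a unital $*$-algebra. So do those with $\Delta_r=o(1/\log r)$.

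\begin{center}
{\em Norms of tuples.}
\end{center}

\begin{defn} Let $a=(a_1,\dots,a_k)$ be a tuple in a C$^*$-algebra $A\subset B(H)$, and let $\overline A$ be the conjugate algebra.
\begin{enumerate}
\item Put $\gamma(a)=\sum_i a_i\otimes\overline{a_i}\in A\odot\overline A$ and
$$\|a\|_\col=\Big\|\sum a_i^*a_i\Big\|^{1/2},\quad \|a\|_\row=\Big\|\sum a_ia_i^*\Big\|^{1/2},\quad \|a\|_\oh=\|\gamma(a)\|_{\min}^{1/2}.$$
\item Put $a^*=(a_i^*)_i$ and, for a second tuple $b$, put $ab=(a_ib_j)_{i,j}$. Thus $a^r$ lists the $k^r$ words of length $r$ in the $a_i$.
\end{enumerate}
\end{defn}

We have $\gamma(ab)=\gamma(a)\gamma(b)$ and $\gamma(a^*)=\gamma(a)^*$. All three norms are submultiplicative, so the \emph{growth rates}
$$\rho_\bullet(a)=\lim_r\|a^r\|_\bullet^{1/r}=\inf_r\|a^r\|_\bullet^{1/r},\qquad \bullet\in\{\col,\row,\oh\},$$
exist. In any pair of commuting representations, $\gamma(a)$ is a row times a column. Therefore
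\begin{equation}\label{eq:CS}
\|a\|_\oh^2\le\|\gamma(a)\|_{A\otimes_{\max}\overline A}\le\|a\|_\row\|a\|_\col .
\end{equation}

\begin{center}
{\em Approximation properties and traces.}
\end{center}

Our general reference is \cite{BO}. A unital C$^*$-algebra $A\subset B(H)$ has the \emph{weak expectation property} if there is a u.c.p.\ map $E:B(H)\to A^{**}$ which is the identity on $A$. A tracial state $\tau$ on $A$ is \emph{amenable} if it extends to a state $\psi$ on $B(H)$ with $\psi(ax)=\psi(xa)$ for all $a\in A$ and $x\in B(H)$. We write $\pi_\tau$ for the GNS representation, $\Tr$ for the usual trace and $\tr$ for the normalized trace on a matrix algebra. We need the following three results.

\begin{thm}(Haagerup)\label{thm:haagerup}
Let $A$ be a nonzero unital C$^*$-algebra.
\begin{enumerate}
\item $A$ has the weak expectation property if and only if $\|\gamma(a)\|_{\max}=\|\gamma(a)\|_{\min}$ for every finite tuple $a$ in $A$.
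\item If $A$ has no tracial state, then it contains a finite tuple $a$ with $\sum a_i^*a_i=1$ and $\|a\|_\row<1$.
\end{enumerate}
\end{thm}

The first statement is proved in \cite[Chapter 23]{pisier:book}; see also \cite[Remark 1.6]{pisier:WEP}. The second is \cite[Lemma 2.1]{haagerup}.

\begin{thm}\cite[Theorem 3.2.2 and Corollary 4.3.4]{brown:AFD}\label{thm:amenable}
A tracial state $\tau$ on a separable unital exact C$^*$-algebra $A$ is amenable if and only if $\pi_\tau(A)''$ is hyperfinite.
\end{thm}

\begin{thm}\cite[Lemma II.5.2]{davidson}\label{thm:glimm}
Let $H$ be separable and let $A\subset B(H)$ be a separable unital C$^*$-algebra. If $\varphi:A\to M_k(\mathbb C)$ is u.c.p.\ and vanishes on the compact operators in $A$, then there are isometries $V_n:\mathbb C^k\to H$ with $V_n^*xV_n\to\varphi(x)$ for all $x\in A$.
\end{thm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
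\section{Finite Sections and Growth Rates}

We first reassemble a band operator from its finite sections over balls. This is the usual property A argument (cf.\ \cite{tu}). We include it because we need a bound on the radius of the balls.

\begin{lem}\label{lem:window}
Suppose that $X$ has subexponential growth, and let $R\in\mathbb N$ and $\varepsilon>0$. There are $S\in\mathbb N$ and functions $m_z:X\to[0,1]$, $z\in X$, with $m_z$ supported in $B(z,S)$ and $\sum_zm_z^2=1$, such that the u.c.p.\ map $\Theta(T)=\sum_zm_zTm_z$ satisfies
$$\|\Theta(T)-T\|\le\varepsilon\|T\|\qquad\text{whenever $T$ has bandwidth at most $R$.}$$
If $\beta(r)\le C(1+r)^D$, then for all sufficiently large $R$ one can take $\varepsilon=1/R$ and $S=R^{2D+6}$.
\end{lem}

\begin{proof}
Fix $\delta>0$ and put $g_x(z)=e^{-\delta d(x,z)}$. Then $g_x\in l^2(X)$ and $\|g_x\|\ge1$. Let $\xi_x$ be the normalization of $1_{B(x,S)}g_x$, and put
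$$t^2=\sum_{j>S}\beta(j)e^{-2\delta j}.$$
Then $\|\xi_x-g_x/\|g_x\|\|\le2t$. If $d(x,y)\le R$, then $|g_x-g_y|\le(e^{\delta R}-1)g_x$ pointwise, and so
$$\|\xi_x-\xi_y\|\le4t+2(e^{\delta R}-1).$$
Set $m_z(x)=\xi_x(z)$. The map $\Theta$ multiplies the $(x,y)$ entry of a matrix by $\langle\xi_x,\xi_y\rangle$. By \eqref{eq:schur},
$$\|\Theta(T)-T\|\le\beta(R)\big(4t+2(e^{\delta R}-1)\big)\|T\|.$$
Now choose $\delta$ small and then $S$ large. In the polynomial case take $\delta=R^{-D-3}$ and $S=\delta^{-2}$. Then $t^2=O(e^{-1/\delta}\delta^{-D-1})$, and the error is $O(R^{-2})\|T\|$.
\end{proof}

The map $\Theta$ is the composition of the u.c.p.\ maps
\begin{equation}\label{eq:factor}
B(H)\xrightarrow{\ \varphi\ }N=\prod_{z\in X}B\big(l^2(B(z,S))\big)\xrightarrow{\ \psi\ }B(H),
\end{equation}
where $\varphi(T)=(1_{B(z,S)}T1_{B(z,S)})_z$ and $\psi((y_z))=\sum_z m_zy_zm_z$. The algebra $N$ is nuclear, since its factors are matrix algebras of bounded size. Letting $R\to\infty$ and $\varepsilon\to0$, we recover the known fact that a C$^*$-algebra consisting of norm limits of band operators is exact.

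The next observation is elementary, but it is where the minimal tensor norm enters. Its constant does not depend on the length of the tuple.

\begin{lem}\label{lem:entry}
For every tuple $a$ in $B(H)$ and all finite sets $F,F'\subset X$,
$$\|1_{F'}a1_F\|_\col^2\le|F|\,|F'|\,\|a\|_\oh^2 .$$
\end{lem}

\begin{proof}
For $x,y\in X$ we have
$$\sum_i|\langle a_i\delta_x,\delta_y\rangle|^2=\big\langle\gamma(a)(\delta_x\otimes\overline{\delta_x}),\delta_y\otimes\overline{\delta_y}\big\rangle\le\|a\|_\oh^2 .$$
Sum over $x\in F$ and $y\in F'$. The resulting sum is the trace of $\sum_i 1_Fa_i^*1_{F'}a_i1_F$, which dominates the norm of this operator.
\end{proof}

\begin{lem}\label{lem:near}
Suppose that $X$ has polynomial growth. There is a constant $c$ such that the following holds for all sufficiently large $R$. If $v$ and $v'$ are tuples of the same length, the entries of $v'$ have bandwidth at most $R$, and $\|v-v'\|_\col\le\frac18\|v\|_\col$, then
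$$\|v\|_\col\le R^c\|v\|_\oh .$$
\end{lem}

\begin{proof}
The operator $Y=\sum (v_i')^*v_i'$ has bandwidth at most $2R$. Apply Lemma \ref{lem:window} with $2R$ in place of $R$, so that $S=(2R)^{2D+6}$. Then $\frac12\|Y\|\le\|\Theta(Y)\|\le\|\varphi(Y)\|$. Hence some ball $F=B(z,S)$ satisfies $\|v'1_F\|_\col\ge\frac12\|v'\|_\col$. With $F'=B(z,S+R)$ we have $v'1_F=1_{F'}v'1_F$, and so
$$\|1_{F'}v1_F\|_\col\ge\tfrac12\cdot\tfrac78\|v\|_\col-\tfrac18\|v\|_\col\ge\tfrac14\|v\|_\col .$$
Lemma \ref{lem:entry} now gives $\|v\|_\col\le4\beta(S+R)\|v\|_\oh$, and $\beta(S+R)$ is bounded by a polynomial in $R$.
\end{proof}

We will refer to the following two hypotheses on a set $\cS\subset B(H)$.
\begin{enumerate}
\item[(A)] $X$ has subexponential growth and every $T\in\cS$ is a band operator.
\item[(B)] $X$ has polynomial growth and for every $T\in\cS$ there is $\alpha>0$ with $\Delta_r(T)=O(r^{-\alpha})$.
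\end{enumerate}
Each of them passes from $\cS$ to $\alg(\cS)$.

\begin{prop}(Growth Rates)\label{prop:rates}
Assume {\rm (A)} or {\rm (B)}. Then every finite tuple $a$ in $\alg(\cS)$ satisfies
$$\rho_\col(a)=\rho_\row(a)=\rho_\oh(a).$$
\end{prop}

\begin{proof}
It is enough to prove that $\rho_\col(a)\le\rho_\oh(a)$. Indeed, applying this to $a^*$ gives $\rho_\row(a)\le\rho_\oh(a)$, while \eqref{eq:CS} gives $\rho_\oh(a)^2\le\rho_\row(a)\rho_\col(a)$.

Assume (A), and let the entries of $a$ have bandwidth at most $q\geq 1$. The positive operator $Y=\sum_{w\in a^r}w^*w$ has bandwidth at most $2rq$. Lemma \ref{lem:entry}, with $F=\{x\}$ and $F'=B(x,rq)$, bounds each diagonal entry of $Y$ by $\beta(rq)\|a^r\|_\oh^2$. By positivity the same bound holds for all entries. Hence \eqref{eq:schur} gives
$$\|a^r\|_\col^2=\|Y\|\le\beta(2rq)\,\beta(rq)\,\|a^r\|_\oh^2 .$$
Take $2r$-th roots and let $r\to\infty$.

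Now assume (B). Choose $\alpha>0$ which works for all entries of $a$, and hence for all words in them. Put $s=\rho_\col(a)$; we may suppose that $s>0$. Fix $m\in\mathbb N$ and put
$$v=a^m,\qquad \lambda=\|v\|_\col\ge s^m .$$
There is a constant $C_m\geq 1$ such that for each $n$ we can find a tuple $v'$ of bandwidth at most $n$ with $\|v-v'\|_\col\le C_mn^{-\alpha}$. Rescaling $v'$ and doubling $C_m$, we may also assume that $\|v'\|_\col\le\lambda$. A telescoping sum then shows that
$$\|v^r-(v')^r\|_\col\le r\lambda^{r-1}C_mn^{-\alpha}.$$
Given $r$, take
$$n=n(r)=\Big\lceil\big(8C_mr\lambda^{r-1}s^{-mr}\big)^{1/\alpha}\Big\rceil .$$
The error above is then at most $\frac18s^{mr}\le\frac18\|v^r\|_\col$. The tuple $(v')^r$ has bandwidth at most $rn$. So for large $r$, Lemma \ref{lem:near} yields
$$s^{mr}\le\|v^r\|_\col\le(rn)^c\,\|a^{mr}\|_\oh .$$
Since $n(r)^{1/r}\to(\lambda s^{-m})^{1/\alpha}$, taking $r$-th roots gives
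$$s^m\le\big(\|a^m\|_\col\,s^{-m}\big)^{c/\alpha}\rho_\oh(a)^m .$$
The exponent $c/\alpha$ does not depend on $m$, and $\|a^m\|_\col^{1/m}\to s$. Taking $m$-th roots and letting $m\to\infty$, we obtain $s\le\rho_\oh(a)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Nuclearity Results}

The norms $\|\cdot\|_\row$ and $\|\cdot\|_\col$ do not change when we pass to a subalgebra, while the maximal tensor norm may. Proposition \ref{prop:rates} is useful because these two norms control the maximal tensor norm over \emph{every} subalgebra containing the tuple.

\begin{thm}(Nuclearity)\label{thm:main}
Assume {\rm (A)} or {\rm (B)} and put $A=C^*(\cS)$. Then:
\begin{enumerate}
\item $A$ is nuclear.
\item Every nonzero quotient of $A$ has a tracial state.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $a$ be a tuple in $\alg(\cS)$ and put $b=a^*a$. Then $\gamma(b)=\gamma(a)^*\gamma(a)$. In any C$^*$-norm on $A\odot\overline A$ we therefore have $\|\gamma(b^r)\|=\|\gamma(a)\|^{2r}$. By \eqref{eq:CS},
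$$\|\gamma(a)\|_{\max}^2=\|\gamma(b^r)\|_{\max}^{1/r}\le\big(\|b^r\|_\row\|b^r\|_\col\big)^{1/r}.$$
By Proposition \ref{prop:rates} the right side converges to $\rho_\oh(b)^2=\|\gamma(a)\|_{\min}^2$. Thus the two norms of $\gamma(a)$ agree. By density this holds for all finite tuples in $A$. Theorem \ref{thm:haagerup}(1) gives a u.c.p.\ map $E:B(H)\to A^{**}$ which is the identity on $A$.

The remaining step is standard. Let $D$ be any C$^*$-algebra and $x\in A\odot D$. The inclusion $A\otimes_{\max}D\to A^{**}\otimes_{\max}D$ is isometric, because commuting representations of $A$ and $D$ extend to commuting representations of $A^{**}$ and $D$. With the maps in \eqref{eq:factor} we have
\begin{align*}
\|(E\psi\varphi\otimes\mathrm{id})(x)\|_{A^{**}\otimes_{\max}D}
&\le\|(\varphi\otimes\mathrm{id})(x)\|_{N\otimes_{\max}D}\\
&=\|(\varphi\otimes\mathrm{id})(x)\|_{N\otimes_{\min}D}\le\|x\|_{\min}.
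\end{align*}
As $R\to\infty$ and $\varepsilon\to0$ in Lemma \ref{lem:window}, the maps $E\psi\varphi$ converge to the identity on $A$, pointwise in norm. Hence $\|x\|_{\max}\le\|x\|_{\min}$.

(2) Suppose that $A/J$ is nonzero and has no tracial state. Take the tuple in $A/J$ given by Theorem \ref{thm:haagerup}(2). Lift it to a row of norm less than one over $A$, and approximate the lift from $\alg(\cS)$. We obtain a tuple $a$ in $\alg(\cS)$ and a number $t<1$ with
$$\|a\|_\row^2<t\qquad\text{and}\qquad\sum a_i^*a_i\ge t\ \text{ modulo }J .$$
By induction, $\sum_{w\in a^r}w^*w\ge t^r$ modulo $J$. Thus $\rho_\col(a)\ge\sqrt t>\rho_\row(a)$, contradicting Proposition \ref{prop:rates}.
\end{proof}

Here is the promised translation into finite sections.

\begin{prop}(Reconstruction)\label{prop:reconstruct}
Let $X$ be countable, let $\{T\}$ satisfy {\rm (A)} or {\rm (B)}, and let $P_1\le P_2\le\cdots$ be any filtration. There are u.c.p.\ maps $\psi_n:P_nB(H)P_n\to C^*(T)$ such that
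$$\|\psi_n(P_nxP_n)-x\|\to0\qquad\text{for all }x\in C^*(T).$$
\end{prop}

\begin{proof}
Fix a finite subset of $C^*(T)$ and a tolerance. By nuclearity there are u.c.p.\ maps $\varphi:C^*(T)\to M_k(\mathbb C)$ and $\psi:M_k(\mathbb C)\to C^*(T)$ such that $\psi\varphi$ is within the tolerance of the identity on this subset. By Arveson's extension theorem, and the pointwise density of the normal maps among the u.c.p.\ maps $B(H)\to M_k(\mathbb C)$ (see \cite[Section 1.6]{BO}), we may assume that $\varphi$ is defined and normal on $B(H)$. Choose states $\omega_n$ on $P_nB(H)P_n$ and put
$$\psi_n(y)=\psi\varphi\big(y+\omega_n(y)(1-P_n)\big).$$
Normality gives $\psi_n(P_nxP_n)\to\psi\varphi(x)$ in norm. A diagonal argument finishes the proof.
\end{proof}

\begin{rem}
Suppose in addition that $\|[P_n,T]\|\to0$, as for the band operators and projections in \cite[Section 7]{brown:FS}. Then the maps $x\mapsto P_nxP_n$ are asymptotically multiplicative. So $C^*(T)$ is nuclear and quasidiagonal, that is, it is an NF algebra in the sense of Blackadar and Kirchberg \cite{BK}. We do not know whether the C$^*$-algebra of a band operator always satisfies the Universal Coefficient Theorem.
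\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Traces and Rates of Decay}

For traces, much slower decay suffices. We replace the norm estimates of Section 3 by estimates of the entropy $\Ent(\rho)=-\Tr(\rho\log\rho)$ of a finite rank density operator $\rho$.

Two standard facts are needed (see \cite{ohya-petz}). The first is that passing from $\rho$ to $P\rho P+(1-P)\rho(1-P)$ does not decrease entropy. For a nonzero finite rank projection $P$ this gives
\begin{equation}\label{eq:pinch}
\Ent(\rho)\le\log2+\log\rank P+\Tr\big((1-P)\rho\big)\log\rank\rho .
\end{equation}
The second is Pinsker's inequality for the relative entropy, $D(\rho\|\sigma)\ge\frac12\|\rho-\sigma\|_1^2$. If $u_1,\dots,u_k$ are unitaries and $\sigma=\frac1k\sum u_i\rho u_i^*$, it gives
\begin{equation}\label{eq:pinsker}
\Ent(\sigma)-\Ent(\rho)=\frac1k\sum_iD(u_i\rho u_i^*\|\sigma)\ge\frac1{2k}\sum_i\|u_i\rho u_i^*-\sigma\|_1^2 .
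\end{equation}

\begin{thm}(Amenability of Traces)\label{thm:traces}
Suppose that $X$ has polynomial growth, $\cS$ is countable and $\Delta_r(T)=o(1/\log r)$ for every $T\in\cS$. Then every tracial state $\tau$ on $A=C^*(\cS)$ is amenable, and $\pi_\tau(A)''$ is hyperfinite.
\end{thm}

\begin{proof}
Since $A$ is exact, Theorem \ref{thm:amenable} reduces us to proving amenability.

Let $b=b^*\in\alg(\cS)$, and let $b'$ be a self-adjoint operator of bandwidth at most $r$ with $\|b-b'\|=\Delta_r(b)$. Then $\|e^{ib}-e^{ib'}\|\le\Delta_r(b)$. The Taylor polynomial of degree $r$ for $e^{ib'}$ has bandwidth at most $r^2$ and error $O(2^{-r})$. It follows that $\Delta_r(e^{ib})=o(1/\log r)$.

The unitaries $e^{ib}$ span a dense subspace of $A$. Fix a set $\mathcal U$ of $k$ of them, with $1\in\mathcal U$. We will construct states $\psi_n$ on $B(H)$ such that, for each $u\in\mathcal U$,
\begin{equation}\label{eq:goal}
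\sup_{\|x\|\le1}|\psi_n(u^*xu-x)|\to0\qquad\text{and}\qquad\psi_n(u)\to\tau(u).
\end{equation}
This suffices, since a weak-$*$ cluster point, taken as $\mathcal U$ grows, extends $\tau$ and has $A$ in its centralizer.

By the decay assumption we can choose integers $r=r(n)\le n$ with
$$\frac r{\log n}\to\infty\qquad\text{and}\qquad\eta_n=r\max_{u\in\mathcal U}\Delta_n(u)\to0 .$$
Put $R=3n^2$. Every word of length at most $2r+1$ in $\mathcal U\cup\mathcal U^*$ is within $6\eta_n$ of a contraction of bandwidth at most $R$. For large $n$, let $S=R^{2D+6}$ and let $\Theta$ be the map of Lemma \ref{lem:window} with $\varepsilon=1/R$.

Let $\xi$ be a unit vector supported in a ball $B(z,S)$. Let $\rho_0$ be the projection onto $\mathbb C\xi$, and put
$$\rho_{j+1}=\frac1k\sum_{u\in\mathcal U}u\rho_ju^* .$$
The rank of $\rho_r$ is at most $k^r$. With $P=1_{B(z,S+R)}$ we have $\Tr((1-P)\rho_r)\le36\eta_n^2$. So \eqref{eq:pinch} gives
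$$\Ent(\rho_r)\le h_n:=\log2+\log\beta(S+R)+36\eta_n^2\,r\log k .$$
The number $h_n$ does not depend on $\xi$. Since $\log\beta(S+R)=O(\log n)$, we have $h_n/r\to0$.

Because $1\in\mathcal U$, inequality \eqref{eq:pinsker} and the triangle inequality show that
$$\|u\rho_ju^*-\rho_j\|_1^2\le8k\big(\Ent(\rho_{j+1})-\Ent(\rho_j)\big)\qquad(u\in\mathcal U).$$
Sum over $0\le j<r$ and use the Cauchy--Schwarz inequality. The average $\bar\rho=\frac1r\sum_{j<r}\rho_j$ then satisfies
$$\|u\bar\rho u^*-\bar\rho\|_1\le\theta_n:=(8kh_n/r)^{1/2},\qquad\text{and}\qquad\theta_n\to0 .$$

Now define a u.c.p.\ map on $B(H)$ by
$$\Lambda(x)=\frac1r\sum_{j<r}k^{-j}\sum_{w\in\mathcal U^j}w^*xw,$$
where the inner sum runs over the $k^j$ words of length $j$. Since $\Tr(\bar\rho x)=\langle\Lambda(x)\xi,\xi\rangle$, we have shown that
$$|\langle\Lambda(u^*xu-x)\xi,\xi\rangle|\le\theta_n\|x\|\|\xi\|^2$$
for every $\xi$ supported in a ball of radius $S$. For an arbitrary $\zeta\in H$, apply this to the vectors $m_z\zeta$ and sum over $z$. We find that the numerical radius of $\Theta\Lambda(u^*xu-x)$ is at most $\theta_n\|x\|$.

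Let $\tilde\tau$ be any state on $B(H)$ extending $\tau$, and put $\psi_n=\tilde\tau\circ\Theta\circ\Lambda$. The value of a state is bounded by the numerical radius, so the first half of \eqref{eq:goal} holds. For $u\in\mathcal U$, the operator $\Lambda(u)$ is a convex combination of words of length at most $2r+1$. Hence
$$\|\Theta\Lambda(u)-\Lambda(u)\|\le12\eta_n+1/R .$$
Finally $\tau(\Lambda(u))=\tau(u)$, since $\tau$ is a trace. This proves the second half of \eqref{eq:goal}.
\end{proof}

For a normal operator, \cite[Theorem 5.5]{brown:FS} realizes every probability measure on the essential spectrum as a limiting distribution of finite sections. Theorem \ref{thm:traces} gives a counterpart without normality. Commutators are now measured in the Hilbert--Schmidt norm $\|\cdot\|_2$. The unilateral shift shows that the operator norm cannot be used.

\begin{thm}(Szeg\H{o} Limits)\label{thm:szego}
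Let $X$ be countably infinite with polynomial growth, and let $\Delta_r(T)=o(1/\log r)$. Let $\tau$ be a tracial state on $C^*(T)$ which vanishes on the compact operators in $C^*(T)$. Then there is a filtration $P_1\le P_2\le\cdots$ such that
$$\frac{\|[P_n,T]\|_2}{\|P_n\|_2}\to0\qquad\text{and}\qquad\tr(P_nxP_n)\to\tau(x)\quad\text{for all }x\in C^*(T).$$
\end{thm}

\begin{proof}
By Theorem \ref{thm:traces}, $\pi_\tau(C^*(T))''$ is hyperfinite. Compose $\pi_\tau$ with the trace preserving expectation onto a large finite dimensional subalgebra, and then with a representation of that subalgebra whose normalized trace approximates $\tau$. This gives a u.c.p.\ map $\varphi:C^*(T)\to M_k(\mathbb C)$ for which, on a prescribed finite set and to a prescribed accuracy,
$$\tr\varphi(x)\approx\tau(x)\qquad\text{and}\qquad\tr\big(\varphi(x^*x)-\varphi(x)^*\varphi(x)\big)\approx0 .$$
Passing to a multiple, we can make $k$ as large as we like.

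The map $\varphi$ vanishes on the compact operators in $C^*(T)$, since $\pi_\tau$ does. By Theorem \ref{thm:glimm}, the same approximate equalities hold for the compression to some projection $Q$ of rank $k$. Applied to $x=T$ and $x=T^*$, the second one says that $\|[Q,T]\|_2^2/k$ is small.

Enumerate $X$ as $x_1,x_2,\dots$. Having chosen $P_{n-1}$, take such a $Q$ with accuracy $1/n$ on the first $n$ members of a dense sequence in $C^*(T)$ beginning with $T,T^*$, and with $k\ge n(1+\rank P_{n-1})$. Let $P_n$ be the projection onto $P_{n-1}H+QH+\mathbb C\delta_{x_n}$. Then $P_n-Q$ is a projection of rank at most $k/n$, so it does not affect the limits.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Slow Decay and Fast Growth}

We now show that the rate in the last section cannot be improved. Let $\mathbb F_2$ be the free group on $a$ and $b$, with metric $d(x,y)=|xy^{-1}|$, and let $B_l$ be the ball of radius $l$ about the identity. Say that a pair of unitaries $u_a,u_b$ \emph{contains $B_l$} if there is an orthonormal family $(e_x)_{x\in B_l}$ such that
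$$u_ge_x=e_{gx}\qquad\text{whenever }g\in\{a,b\}\text{ and }x,gx\in B_l .$$

\begin{lem}\label{lem:double}
Let $l\ge16$, and let $u_a,u_b$ be unitaries on a finite dimensional space $K$ which contain $B_l$. Then there are unitaries $u_a',u_b'$ on $K\otimes l^2(B_{3l})$ which contain $B_{2l}$ and satisfy $\|u_g'-u_g\otimes1\|\le4\pi/l$ for $g=a,b$.
\end{lem}

\begin{proof}
Fix an end of the Cayley tree. For $x\in\mathbb F_2$, let $x=x_0,x_1,\dots$ be the geodesic ray from $x$ to this end, and put
$$\xi_x=\sqrt{2/l}\,\sum_{j=1}^{l-1}\sin(\pi j/l)\,\delta_{x_j}.$$
These are unit vectors. If $x$ and $y$ are adjacent, then one of their rays is the other with its first point removed. Hence
$$\|\xi_x-\xi_y\|^2=2-2\cos(\pi/l)\le(\pi/l)^2 .$$
For $x\in B_{2l}$ define
$$f_x=\sum_z\xi_x(z)\,e_{xz^{-1}}\otimes\delta_z\in K\otimes l^2(B_{3l}).$$
The $f_x$ are orthonormal. Fix $g\in\{a,b\}$. If $x,gx\in B_{2l}$, then
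$$(u_g\otimes1)f_x-f_{gx}=\sum_z\big(\xi_x(z)-\xi_{gx}(z)\big)\,e_{gxz^{-1}}\otimes\delta_z .$$
These vectors are pairwise orthogonal as $x$ varies, and have norm at most $\pi/l$. So the isometries $J_1:\delta_x\mapsto(u_g\otimes1)f_x$ and $J_2:\delta_x\mapsto f_{gx}$, defined on $l^2(B_{2l}\cap g^{-1}B_{2l})$, satisfy $\|J_1-J_2\|\le\pi/l$.

Put $Q_i=J_iJ_i^*$ and $y=J_2J_1^*+(1-Q_2)(1-Q_1)$. Then
$$y-1=(J_2-J_1)J_1^*-Q_2(1-Q_1),$$
so $\|y-1\|\le2\pi/l<1$. Also $yJ_1=J_2$ and $|y|J_1=J_1$. The unitary $w=y|y|^{-1}$ therefore satisfies $wJ_1=J_2$ and $\|w-1\|\le4\pi/l$. Take $u_g'=w(u_g\otimes1)$.
\end{proof}

\begin{thm}(Logarithmic Decay)\label{thm:example}
There is a quasidiagonal operator $T$ on $l^2(\mathbb N)$, a norm limit of periodic block diagonal operators, such that $\Delta_r(T)=O(1/\log r)$ and $C^*(T)$ has $M_4(C_r^*(\mathbb F_2))$ as a quotient. The algebra $C^*(T)$ is not nuclear, and it has a tracial state for which the conclusions of Theorems \ref{thm:traces} and \ref{thm:szego} fail.
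\end{thm}

\begin{proof}
Put $l_j=2^{j+4}$. Start with two permutation matrices on $l^2(B_{16})$ which contain $B_{16}$, and apply Lemma \ref{lem:double} repeatedly. We obtain unitaries $u_g^{(j)}\in M_{N_j}(\mathbb C)$ which contain $B_{l_j}$, where $N_{j+1}=N_j|B_{3l_j}|$. In particular $\log N_j=O(2^j)$.

Let $M_{N_j}(\mathbb C)$ act on $l^2(\mathbb N)$ by periodic block diagonal operators, compatibly with the embeddings $x\mapsto x\otimes1$. The $u_g^{(j)}$ then converge in norm to unitaries $U_g$, and
$$\|U_g-u_g^{(j)}\|=O(2^{-j}).$$
As $u_g^{(j)}$ has bandwidth less than $N_j$, we get $\Delta_r(U_g)=O(1/\log r)$.

Let $\zeta_j\in l^2(\mathbb N)$ be a copy of the vector indexed by the identity in the $j$-th orthonormal family. If $w\ne1$ is a reduced word and $l_j\ge|w|$, then $\langle w(u_a^{(j)},u_b^{(j)})\zeta_j,\zeta_j\rangle=0$. Hence $\langle w(U_a,U_b)\zeta_j,\zeta_j\rangle\to0$. These vector states therefore converge on $C^*(U_a,U_b)$ to a state whose GNS representation is the regular representation of $\mathbb F_2$. So $C^*(U_a,U_b)$ maps onto $C_r^*(\mathbb F_2)$.

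To get a single operator, put
$$T=\begin{pmatrix}1&0&0&0\\0&2&0&0\\0&0&3&0\\0&0&0&4\end{pmatrix}
+i\begin{pmatrix}0&1&1&1\\1&0&U_a&U_b\\1&U_a^*&0&0\\1&U_b^*&0&0\end{pmatrix},$$
and identify $l^2(\mathbb N)^4$ with $l^2(\mathbb N)$ by interlacing the bases. The real part of $T$ produces the diagonal matrix units. The imaginary part then produces the other matrix units, $U_a$ and $U_b$. Thus $C^*(T)=M_4(C^*(U_a,U_b))$. We still have $\Delta_r(T)=O(1/\log r)$. The projections onto the first $4N_j$ basis vectors show that $T$ is quasidiagonal.

Let $\tau$ be the pullback of the canonical trace on $M_4(C_r^*(\mathbb F_2))$. It generates $M_4(L(\mathbb F_2))$, which is not hyperfinite. So $C^*(T)$ is not nuclear and, by Theorem \ref{thm:amenable}, $\tau$ is not amenable.

The algebra $C^*(T)$ contains no nonzero compact operator, because the norm of a periodic operator equals its essential norm. If a filtration as in Theorem \ref{thm:szego} existed for $\tau$, then any weak-$*$ cluster point of the states $x\mapsto\tr(P_nxP_n)$ on $B(H)$ would show that $\tau$ is amenable.
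\end{proof}

\begin{rem}
The threshold is thus exact for traces. For nuclearity there is a gap: we do not know whether $\Delta_r(T)=o(1/\log r)$ is enough.
\end{rem}

We turn to the growth assumption. A group is \emph{supramenable} if none of its nonempty subsets is paradoxical. By \cite[Section 3]{KMR}, a finitely generated group fails to be supramenable exactly when there is an injective Lipschitz map from $\mathbb F_2$ into it.

\begin{prop}(Cayley Graphs)
For a finitely generated group $\Gamma$, each of the following statements implies the next.
\begin{enumerate}
\item $\Gamma$ has subexponential growth.
\item Every set of band operators on $l^2(\Gamma)$ generates a nuclear C$^*$-algebra.
\item $\Gamma$ is supramenable.
\end{enumerate}
If $\Gamma$ is elementary amenable or linear, then all three are equivalent to $\Gamma$ being virtually nilpotent.
\end{prop}

\begin{proof}
Theorem \ref{thm:main} shows that (1) implies (2). Suppose that $f:\mathbb F_2\to\Gamma$ is injective and Lipschitz. For $g=a,b$, let $u_g$ send $\delta_{f(x)}$ to $\delta_{f(gx)}$ and fix the other basis vectors. These are band operators. Restriction to $l^2(f(\mathbb F_2))$ maps $C^*(u_a,u_b)$ onto $C_r^*(\mathbb F_2)$, so (2) fails.

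By Chou's theorem \cite{chou} and the Tits alternative, a finitely generated elementary amenable or linear group is either virtually nilpotent or contains a free subsemigroup on two generators. In the first case it has polynomial growth. In the second it is not supramenable.
\end{proof}

\begin{rem}
Whether (3) implies (1) is a question going back to Rosenblatt \cite{rosenblatt}. We are not aware of any group which separates the three conditions.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Permutation Representations and Pseudodifferential Operators}

In this final section we specialize Theorem \ref{thm:main} to two classes of examples. In the first, the group is not assumed to be amenable.

\begin{prop}(Permutation Representations)
Let a finitely generated group $\Gamma$ act on a set $X$, and suppose that the Schreier graph has subexponential growth. Let $\pi$ be the permutation representation on $l^2(X)$. Then $C^*(\pi(\Gamma))$ is nuclear, and all its nonzero quotients have tracial states. In particular, if $\pi$ weakly contains the regular representation, then $\Gamma$ is amenable.
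\end{prop}

\begin{proof}
The generators of $\Gamma$ act with bandwidth at most one, so (A) holds. Under the last hypothesis $C_r^*(\Gamma)$ is a quotient of $C^*(\pi(\Gamma))$. It is then nuclear, so $\Gamma$ is amenable.
\end{proof}

This applies to every finitely generated group of permutations of $\mathbb Z^d$ with bounded displacement. It also applies to every finitely generated group of interval exchange transformations acting on the points of the interval. There the generators involve only finitely many translations, so the Schreier graph has polynomial growth.

The second class of examples uses hypothesis (B). Let $C_b^\infty(\mathbb R^{2d})$ be the space of smooth functions which are bounded together with all their derivatives.

\begin{prop}(Pseudodifferential and Toeplitz Operators)
Each of the following generates a nuclear C$^*$-algebra:
\begin{enumerate}
\item any set of Weyl pseudodifferential operators on $L^2(\mathbb R^d)$ with symbols in $C_b^\infty(\mathbb R^{2d})$;
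\item any set of Toeplitz operators with bounded measurable symbols on the Bargmann--Fock space over $\mathbb C^d$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Choose a Schwartz function whose time-frequency shifts $(g_\lambda)$, over some lattice $L\cong\mathbb Z^{2d}$, form a Parseval frame \cite{DGM}. Then $Wf=(\langle f,g_\lambda\rangle)_\lambda$ defines an isometry $W:L^2(\mathbb R^d)\to l^2(L)$. If $T$ has Weyl symbol in $C_b^\infty(\mathbb R^{2d})$, then
$$|\langle Tg_\lambda,g_\mu\rangle|\le C_s(1+|\lambda-\mu|)^{-s}\qquad\text{for every }s;$$
see \cite{GR}. By the Schur test, $\Delta_r(WTW^*)=O(1/r)$. The same holds for $WW^*$, which corresponds to the symbol $1$.

By Theorem \ref{thm:main}, $WW^*$ and the operators $WTW^*$, with $T$ in the given set, generate a nuclear algebra. The projection $WW^*$ is central in this algebra. The corresponding direct summand is isomorphic to the algebra generated by the given set.

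(2) The Bargmann transform carries a Toeplitz operator with symbol $f$ to the Weyl operator whose symbol is, after a linear change of variables, the convolution of $f$ with a Gaussian \cite[Chapter 2]{folland}. If $f$ is bounded, this symbol lies in $C_b^\infty(\mathbb R^{2d})$. Now apply (1).
\end{proof}

\end{document}
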